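# Nearly Sharp Measurement Bounds for Incoherent and for Robust Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how few rows a real $m\times n$ matrix can have if $l_1$ minimization is to recover every $k$-sparse vector. For $n/k\to\infty$ and $k\ge\ln^{11}(n/k)$, we prove that**

$$m\ge\Big(\frac{2}{\ln 4-1}-o(1)\Big)\,k\ln\frac nk$$

**is necessary in two cases. The first is exact recovery by any matrix with an incoherent row space, such as a unit norm tight frame of coherence $o(\ln^{-4}(n/k))$. The second is noise-robust recovery by any matrix with a bounded restricted isometry constant $\delta_k$. The constant above is about $5.177$, while Gaussian matrices succeed with any constant larger than $2e\approx5.437$. So no design in these two classes saves even five percent of the measurements. For the $l_2$ form of the null space property, we determine the optimal constant in both classes exactly, for every fixed null space constant $\rho\in(0,1]$. It is attained by Gaussian matrices and equals $2e$ at $\rho=1$.**

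***Index Terms*—compressed sensing, $l_1$ minimization, null space property, restricted isometry constant, lower bound, stochastic localization**

## I. Introduction

Compressed sensing, which goes back to Donoho [9] and to Candès, Romberg and Tao [3], studies the recovery of a vector $x\in\mathbb R^n$ from $y=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ has far fewer rows than columns. The vector is assumed to be *$k$-sparse*, that is, to have at most $k$ nonzero entries. The standard decoder is *$l_1$ minimization*,

$$\min\|z\|_1\quad\text{s.t. }\Phi z=y. \tag{1}$$

When the data carry noise of size at most $\eta$, one solves instead

$$\min\|z\|_1\quad\text{s.t. }\|\Phi z-y\|_2\le\eta. \tag{2}$$

Many recovery guarantees use the *restricted isometry constant* (RIC) $\delta_k$ of Candès and Tao [4]. It is the least number with

$$(1-\delta_k)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_k)\|x\|_2^2 \tag{3}$$

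for all $k$-sparse $x$, and it may exceed $1$. Sufficient conditions for recovery include $\delta_{2k}<0.4142$ in [2] and $\delta_{2k}<0.4931$ in [16]. Zhou, Kong and Xiu [22] gave a family of conditions on $\delta_{k+ak}$, among them $\delta_{2k}<0.5746$, by an argument that also uses $\delta_{8ak}\le1$. They asked how much room for improvement remained. In terms of a single RIC, Cai and Zhang [1] found the sharp condition $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge4/3$.

The purpose of weakening such conditions is to use fewer measurements. We therefore ask how much room remains in terms of $m$, whichever sufficient condition is used and however carefully the matrix is designed.

The question can be phrased through the null space. Let $q\in\{1,2\}$ and $\rho\in(0,1]$. The *$l_q$ null space property* is

$$k^{1-1/q}\|h_S\|_q\le\rho\|h_{S^c}\|_1\qquad(h\in\ker\Phi,\ |S|\le k), \tag{4}$$

and its *robust* form is

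$$k^{1-1/q}\|h_S\|_q\le\rho\|h_{S^c}\|_1+\tau\sqrt k\,\|\Phi h\|_2\qquad(h\in\mathbb R^n,\ |S|\le k). \tag{5}$$

Here $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. The case $q=2$ implies the case $q=1$. Property (4) with $q=\rho=1$ is necessary for (1) to recover all $k$-sparse vectors. With $q=1$ and $\rho<1$ it is the central inequality of [22], where $\rho$ is called $C_0$ and controls the recovery error. Property (5) with $q=2$ is the usual source of $l_2$ error bounds, and it follows from $\delta_{2k}<4/\sqrt{41}$ [13, Theorem 6.13].

It is known that the right order of $m$ is $k\ln(n/k)$, but the known constants are far apart. Donoho and Tanner [10] showed that about $2e\,k\ln(n/k)$ Gaussian rows suffice when $k,m,n$ grow proportionally and $m/n$ is small. Xu and Hassibi [21] extended their analysis to $\rho<1$. Lower bounds for all matrices come from volume arguments [15], [12], and the explicit constant in [12] is $1/(2\ln9)\approx0.228$. For the recovery of a *typical* sparse vector, many deterministic matrices behave like Gaussian ones [17], [23]. Those results concern the weak threshold, whose constant is $2$, and leave open whether a good design can do much better than $2e$ in the worst case.

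Throughout the paper we consider sequences of matrices with

$$L:=\ln(n/k)\to\infty,\qquad k\ge L^{11}. \tag{6}$$

We call $\Phi$ *incoherent* if it has rank $m$ and the orthogonal projector $P$ onto its row space satisfies

$$\max_iP_{ii}\le(1+o(1))\frac mn,\qquad\max_{i\ne j}|P_{ij}|=o(L^{-4})\,\frac mn. \tag{7}$$

For a tight frame with unit columns, $P=\frac mn\Phi^\top\Phi$, and (7) only asks that the coherence be $o(L^{-4})$. When $m\ge k$, this covers all real equiangular tight frames and unions of mutually unbiased bases.

Put $J(\lambda):=\lambda-1-\ln\lambda$, and let $\lambda_*$ be the unique solution of $J(\lambda)=\rho^2\lambda$ in $(0,1)$. Define

$$\kappa_1(\rho):=\Big(\ln(1+\rho)-\frac{\rho}{1+\rho}\Big)^{-1},\qquad\kappa_2(\rho):=\frac{2}{\rho^2\lambda_*}. \tag{8}$$

In particular, $\kappa_1(1)=2/(\ln4-1)$ and $\kappa_2(1)=2e$. Our main result is the following lower bound.

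**Theorem I.1.** *Fix $q\in\{1,2\}$ and $\rho\in(0,1]$, and assume* (6). *Suppose that one of the following holds:*

(A) *$\Phi$ is incoherent and satisfies* (4);

(B) *$\delta_k=O(1)$, and $\Phi$ satisfies* (5) *with $\tau=O(1)$.*

*Then*

$$m\ge(\kappa_q(\rho)-o(1))\,k\ln(n/k). \tag{9}$$

For $q=2$ the constant is optimal in both cases, by the following robust version of the Donoho–Tanner bound.

**Theorem I.2.** *Fix $\rho\in(0,1]$ and $\kappa>\kappa_2(\rho)$, and assume* (6). *Let $m=\lceil\kappa kL\rceil$, and let $\Phi$ have independent $N(0,1/m)$ entries. With probability tending to one, $\Phi$ is incoherent, $\delta_k=O(1)$, and* (5) *holds for $q=1,2$ with a constant $\tau=\tau(\kappa,\rho)$.*

For the decoders themselves we obtain the following.

**Corollary I.3.** *Assume* (6), *and suppose that one of the following holds:*

(i) *$\Phi$ is incoherent, and every $k$-sparse $x$ solves* (1) *with $y=\Phi x$;*

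(ii) *$\delta_k=O(1)$, and there is $\tau=O(1)$ such that the solutions $\hat x$ of* (2) *satisfy $\|\hat x-x\|_1\le\tau\sqrt k\,\eta$ whenever $x$ is $k$-sparse and $\|\Phi x-y\|_2\le\eta$.*

*Then $m\ge\big(2/(\ln4-1)-o(1)\big)\,k\ln(n/k)$.*

Table I lists the constants. At $\rho=1$ the lower bound is more than $95\%$ of the Gaussian upper bound. As $\rho\to0$, both $\kappa_1(\rho)$ and $\kappa_2(\rho)$ are asymptotic to $2/\rho^2$.

| | matrices | $\rho=1$ | $\rho=1/2$ | $\rho=1/4$ | $\rho=1/10$ |
|---|---|---|---|---|---|
| Necessary, $q=1$ [12] | all | 0.228 | — | — | — |
| Sufficient, $q=1$ [10] | Gaussian | 5.437 | — | — | — |
| Necessary, $q=1$ (Theorem I.1) | (A) or (B) | 5.177 | 13.86 | 43.21 | 227.2 |
| Necessary, $q=2$ (Theorem I.1) | (A) or (B) | 5.437 | 14.29 | 43.96 | 228.9 |
| Sufficient, $q=1,2$ (Theorem I.2) | Gaussian | 5.437 | 14.29 | 43.96 | 228.9 |

TABLE I. Leading constants in front of $k\ln(n/k)$.

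To prove Theorem I.1, we build a vector that violates the null space property. We draw signed columns at random in stages. Each stage uses a distribution that is tilted so that its mean cancels part of the sum built so far. The mean of one last distribution cancels the remainder and supplies the small entries of the vector. The main point is that these tilts barely change the second moments of the columns. As a result, the construction works as well for a fixed incoherent matrix as it does for a Gaussian one.

Several ingredients have earlier sources. The tilting is a discrete form of Eldan's stochastic localization [11], [5], where second moments are also controlled through third moments. Here it is driven by the sampled columns themselves. Successive cancellation with unequal coefficients is used for Gaussian sparse regression codes in [20], and a related recursion for principal minors of random matrices appears in [8]. The rescaling in Lemma III.1 is a regularized version of the reweighting in [6]. The volume estimate in the proof of Theorem I.2 follows Gluskin [14].

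Section II contains the construction and the inequalities behind it. The three results are proved in Section III, and Section IV describes what remains open.

## II. Key Inequalities

We first choose the coefficients of the construction. The number $c_t$ will multiply the columns of stage $t$, and $A_{tu}$ will measure how strongly stage $t$ reacts to stage $u$.

**Lemma II.1.** *Let $q\in\{1,2\}$, $\rho\in(0,1]$ and $\Gamma>2/\kappa_q(\rho)$. Let $T$ be a sufficiently large integer and $\gamma:=\Gamma/T$. There are positive numbers $c_1,\dots,c_{T+1}$ and real numbers $A_{tu}$, $1\le u<t\le T+1$, such that, with $c:=(c_1,\dots,c_T)$,*

$$\sum_{u<t}A_{tu}^2\le\gamma,\qquad c_u+\sum_{t>u}c_tA_{tu}=0\ \ (u\le T),\qquad T^{1-1/q}\|c\|_q>\rho\,c_{T+1}. \tag{10}$$

**Proof** Given positive $c_1,\dots,c_T$, define vectors $v^t\in\mathbb R^t$, their lengths $r_t:=\|v^t\|_2$, and the rows $A_t=(A_{tu})_{u<t}$ by

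$$v^1=(c_1),\qquad A_t=-\sqrt\gamma\,v^{t-1}/r_{t-1},\qquad v^t=(v^{t-1}+c_tA_t,\ c_t).$$

Put $c_{T+1}:=r_T/\sqrt\gamma$. Then $v^T+c_{T+1}A_{T+1}=0$, so the first two conditions in (10) hold. Moreover,

$$r_t^2=(r_{t-1}-\sqrt\gamma\,c_t)^2+c_t^2. \tag{11}$$

We take $c_1=1$ and choose $c_2,\dots,c_T$ in turn.

Let $q=1$. Put $s_0:=0$ and $s_t:=\sqrt\gamma\,(c_1+\dots+c_t)/r_t$. For $t\ge2$, the number $s_tr_t$ is the inner product of

$$(r_{t-1}-\sqrt\gamma\,c_t,\ c_t)\qquad\text{and}\qquad(s_{t-1},\ \sqrt\gamma\,(1+s_{t-1})).$$

Choose $c_t\in(0,r_{t-1}/\sqrt\gamma)$ so that these vectors are parallel. By (11),

$$s_t^2=s_{t-1}^2+\gamma(1+s_{t-1})^2,$$

and this also holds for $t=1$. In particular, $1+s_t\le(1+\sqrt\gamma)(1+s_{t-1})$. The increasing function $F(s):=\int_0^s2\xi(1+\xi)^{-2}d\xi$ satisfies $F(\rho)=2/\kappa_1(\rho)$ and

$$F(s_t)-F(s_{t-1})\ge\frac{s_t^2-s_{t-1}^2}{(1+s_t)^2}\ge\frac{\gamma}{(1+\sqrt\gamma)^2}.$$

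Hence $F(s_T)\ge\Gamma/(1+\sqrt\gamma)^2>F(\rho)$ for large $T$. This gives $\|c\|_1/c_{T+1}=s_T>\rho$.

Let $q=2$. Put $\lambda_t:=r_t^2/(c_1^2+\dots+c_t^2)$, so that $\lambda_1=1$. By (11), $\lambda_t$ is the Rayleigh quotient of

$$\begin{pmatrix}\lambda_{t-1}&-\sqrt{\gamma\lambda_{t-1}}\\-\sqrt{\gamma\lambda_{t-1}}&1+\gamma\end{pmatrix}$$

at the vector $\big((c_1^2+\dots+c_{t-1}^2)^{1/2},\,c_t\big)$. The smaller eigenvalue has an eigenvector with positive entries, so we can choose $c_t>0$ to attain it. Then $0<\lambda_t<\lambda_{t-1}\le1$, and the characteristic equation reads

$$(\lambda_{t-1}-\lambda_t)(1/\lambda_t-1)=\gamma.$$

In particular, $\lambda_{t-1}-\lambda_t\le\sqrt\gamma$. Summing over $t=2,\dots,T$ shows that $\Gamma-\gamma$ is a Riemann sum for $\int_{\lambda_T}^1(1/\lambda-1)\,d\lambda=J(\lambda_T)$. The integrand is monotone, so

$$\Gamma-\gamma\le J(\lambda_T)+\sqrt\gamma/\lambda_T.$$

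The right side decreases in $\lambda_T$, and $\Gamma>\rho^2\lambda_*=J(\lambda_*)$. Thus $\lambda_T<\lambda_*$ for large $T$, and $T\|c\|_2^2/c_{T+1}^2=\Gamma/\lambda_T>\rho^2$. □

For the rest of this section, fix the data of Lemma II.1 and a number $\epsilon\in(0,1/10)$. We write $X\lesssim Y$ if $X\le CY$ with a constant $C$ that depends only on fixed parameters. We assume (6) and $k\le m\lesssim kL$, and all statements are meant for large $L$. Put

$$\sigma:=\frac{1-\epsilon}{(1+\epsilon)m},\qquad\ell:=\frac{(1-2\epsilon)L}{(1+\epsilon)^3},\qquad b:=\Big\lceil\frac{\gamma}{2\sigma\ell}\Big\rceil,\qquad p_*:=\frac{e^{-\epsilon L}}k. \tag{12}$$

Note that $b$ is of order $m/L$, which tends to infinity.

Let $L^{-5}\le\mu\le L^{-4}$. We call a matrix $\Psi\in\mathbb R^{m\times n}$ with columns $\psi_i$ *$\mu$-admissible* if, for all $j$,

$$\|\psi_j\|_2\le1,\qquad\Sigma:=\frac{1-\epsilon}n\Psi\Psi^\top\preceq\sigma I,\qquad\#\{i:|\langle\psi_i,\psi_j\rangle|>\mu\}\le L^{11}. \tag{13}$$

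Fix such a matrix, and put $D:=\Sigma/\sigma$.

To include signs, set $\psi_{n+i}:=-\psi_i$, and set $\psi_0:=0$. A *weight* is a vector $p\in[0,p_*]^{2n}$ with $\sum_ip_i\le1$. To *draw $j$ from $p$* means to take $j=i$ with probability $p_i$, and $j=0$ with the remaining probability. We write

$$w(p):=\sum_ip_i\psi_i,\qquad C(p):=\sum_ip_i\psi_i\psi_i^\top,\qquad\Delta(p):=m\|C(p)-\Sigma\|_F^2.$$

Let $N(j):=\{1\le i\le2n:|\langle\psi_i,\psi_j\rangle|>\mu\}$. Every weight satisfies

$$\sum_{i\in N(j)}p_i\le2L^{11}p_*\le\mu/m. \tag{14}$$

Given two weights $p$ and $p'$, let $\Pi$ be the orthogonal projector onto the vectors orthogonal to all eigenvectors of $C(p)$ and of $C(p')$ with eigenvalue larger than $(1+\epsilon)\sigma$. Then

$$\Pi C(p)\Pi,\ \ \Pi C(p')\Pi\ \preceq\ (1+\epsilon)\sigma I\ \preceq\ I/m. \tag{15}$$

Finally, put $g_{ij}:=\langle\psi_i,\Pi\psi_j\rangle$ for $i\notin N(j)$, and $g_{ij}:=0$ for $i\in N(j)$.

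The next proposition describes one small tilt. The factor $\mu$ in (17) is the gain that comes from incoherence.

**Proposition II.2.** (**Moment Inequalities**) *Let $p,p'$ be weights, and let $0\le\pi_i\le p_i$ for all $i$. Write $C,C',\Delta,\Delta'$ for $C(p),C(p'),\Delta(p),\Delta(p')$, and put $\iota:=\sum_i(p_i-\pi_i)$. If $j$ is drawn from $p'$, then*

$$\operatorname{tr}\big((I-\Pi)(C+C')\big)\lesssim\Delta+\Delta', \tag{16}$$

$$\mathbb E_j\Big\|\sum_i\pi_ig_{ij}\psi_i\psi_i^\top\Big\|_F^2\lesssim\frac{\mu(1+\sqrt\Delta)}{m^2}, \tag{17}$$

$$\mathbb E_j\Big(\sum_i\pi_ig_{ij}\Big)^2\lesssim\frac1{m^2}, \tag{18}$$

$$\mathbb E_j\Big\|\sum_i\pi_ig_{ij}\psi_i-\Sigma\psi_j\Big\|_2^2\lesssim\frac{\iota+\Delta+\Delta'+\mu}{m^2}. \tag{19}$$

**Proof** A unit eigenvector $v$ of $C$ with eigenvalue larger than $(1+\epsilon)\sigma$ satisfies $v^\top(C-\Sigma)v>\epsilon\sigma$. So an orthonormal eigenbasis contains at most $\|C-\Sigma\|_F^2/(\epsilon\sigma)^2\lesssim m\Delta$ such vectors. The same holds for $C'$. Hence $I-\Pi$ has rank $d\lesssim m(\Delta+\Delta')$, and

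$$\operatorname{tr}((I-\Pi)C)\le\sigma d+\sqrt d\,\|C-\Sigma\|_F\lesssim\Delta+\Delta'.$$

Together with the same estimate for $C'$, this proves (16).

By (14), replacing $g_{ij}$ with $\langle\psi_i,\Pi\psi_j\rangle$ for all $i$ changes each sum in (17)–(19) by at most $\mu/m$ in norm. We may therefore make this replacement. Put $B:=\Pi C'\Pi$, so that $\|B\|\le1/m$.

The left side of (17) now equals

$$\sum_{i,l}\pi_i\pi_l\,\langle\psi_i,\psi_l\rangle^2\,\psi_i^\top B\psi_l.$$

By (14), the pairs with $l\in N(i)$ contribute at most $\mu/m^2$. By the Cauchy–Schwarz inequality, the other pairs contribute at most

$$\mu\Big(\sum_{i,l}p_ip_l\langle\psi_i,\psi_l\rangle^2\Big)^{1/2}\Big(\sum_{i,l}p_ip_l(\psi_i^\top B\psi_l)^2\Big)^{1/2}=\mu\,\|C\|_F\sqrt{\operatorname{tr}(CBCB)}.$$

Here $\|C\|_F\le(1+\sqrt\Delta)/\sqrt m$. By (15), $\operatorname{tr}(CBCB)=\operatorname{tr}\big((\Pi C\Pi B)^2\big)\le m^{-3}$. This proves (17).

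For (18), put $\bar w:=\Pi w(\pi)$. The Cauchy–Schwarz inequality gives $\|\bar w\|_2^2\le\|\Pi C\Pi\|\le1/m$. The left side of (18) equals $\bar w^\top B\bar w\le m^{-2}$.

For (19), put $R:=C(p-\pi)$. The vector to be estimated is

$$(C-\Sigma-R)\Pi\psi_j-\Sigma(I-\Pi)\psi_j.$$

Its second moment is at most

$$\frac2m\|C-\Sigma-R\|_F^2+\frac2{m^2}\operatorname{tr}((I-\Pi)C').$$

Since $0\preceq R\preceq C$ and $\operatorname{tr}R\le\iota$, we have

$$\|R\|_F^2\le\operatorname{tr}(RC)\le\iota/m+\|R\|_F\sqrt{\Delta/m}.$$

Hence $m\|R\|_F^2\le2\iota+\Delta$, and (19) follows from (16). □

We now define the random process. It maintains weights $p^1,\dots,p^{T+1}$, all of whose entries start at $(1-\epsilon)/(2n)$. So at the start $w(p^t)=0$ and $C(p^t)=\Sigma$. There are $T$ stages of $b$ steps each. Put $a_{tu}:=A_{tu}/(\sigma b)$.

A step of stage $u$ runs as follows. For each $t>u$, form $\Pi$ and $g$ from the current pair $(p,p')=(p^t,p^u)$. Call $i$ *active* for $t$ if

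$$p_i^t\le\frac{p_*}2,\qquad\sum_lp_l^t\le1-\frac\epsilon2,\qquad\|(I-\Pi)\psi_i\|_2\le\mu':=\frac{\epsilon\sqrt\gamma}{16L}. \tag{20}$$

Put $\pi_i:=p_i^t$ for active $i$, and $\pi_i:=0$ otherwise. Then draw one index $j$ from $p^u$ and, for every $t>u$, update

$$p_i^t\ \leftarrow\ p_i^t+a_{tu}\,\pi_i\,(g_{ij}-\mathbb E_jg_{ij}). \tag{21}$$

Thus $p^u$ no longer changes once stage $u$ has begun.

By (10) and (12),

$$|a_{tu}|\le\frac{2L}{\sqrt\gamma},\qquad b\sum_{u<t}a_{tu}^2\le\frac{2\ell}\sigma\lesssim Lm. \tag{22}$$

For active $i$ we have $|g_{ij}|\le\mu+\mu'\le2\mu'$. So (21) multiplies $p_i^t$ by a factor in $[1-\epsilon/2,1+\epsilon/2]$. By (20), each $p^t$ remains a weight. Each of its entries is a martingale.

Let $j_r$ be the index drawn at step $r$, and put

$$Y_u:=\sum_{r\text{ in stage }u}\big(\psi_{j_r}-w(p^u)\big).$$

Since $\mathbb E\,C(p^u)=\Sigma$, we have $\mathbb E\,Y_uY_u^\top\preceq b\Sigma$. The next lemma shows that the final means are almost linear functions of the $Y_u$.

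**Lemma II.3.** *At the end of the process, for every $t\le T+1$,*

$$b\,w(p^t)=\sum_{u<t}A_{tu}DY_u+E_t,\qquad\text{where }\ \mathbb E\|E_t\|_2^2\lesssim bL^3\mu. \tag{23}$$

**Proof** We repeatedly use that martingale increments are orthogonal, and that centering does not increase a second moment.

First we bound $\Delta(p^t)$. The matrix $C(p^t)-\Sigma$ is a martingale that starts at $0$. Let $\bar\Delta$ be the final value of $\mathbb E\,\Delta(p^t)$, which bounds all earlier values. By (17) and (22),

$$\bar\Delta\lesssim m\cdot Lm\cdot\frac{\mu(1+\sqrt{\bar\Delta})}{m^2}=L\mu\,\big(1+\sqrt{\bar\Delta}\big).$$

Since $L\mu\to0$, we get, for all $t$ and at all times,

$$\mathbb E\,\Delta(p^t)\lesssim L\mu. \tag{24}$$

Next we show that the inactive mass $\iota=\sum_i(p_i^t-\pi_i)$ satisfies, at every step,

$$\mathbb E\,\iota\lesssim L^3\mu. \tag{25}$$

We treat the three conditions in (20) in order.

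A step multiplies $p_i^t$ by $1+X$, where $|X|\le\epsilon/2$. Given the past, $X$ has mean zero, and by (15) its second moment is at most $a_{tu}^2(1+\epsilon)\sigma$. Taylor's formula gives

$$(1+X)^{1+\epsilon}\le1+(1+\epsilon)X+\tfrac12\epsilon(1+\epsilon)^2X^2.$$

By (22), the expectation of $(p_i^t)^{1+\epsilon}$ therefore grows by a total factor of at most

$$\exp\big(\epsilon(1+\epsilon)^3\ell\big)=e^{\epsilon(1-2\epsilon)L}.$$

As $np_*=e^{(1-\epsilon)L}$, we obtain

$$\mathbb E\sum_{i:\,p_i^t>p_*/2}p_i^t\le\Big(\frac2{p_*}\Big)^\epsilon\sum_i\mathbb E(p_i^t)^{1+\epsilon}\le(np_*)^{-\epsilon}e^{\epsilon(1-2\epsilon)L}=e^{-\epsilon^2L}.$$

The total mass $\sum_ip_i^t$ has mean $1-\epsilon$. By (18) and (22), its variance is $\lesssim L/m$. So the second condition fails with probability $\lesssim L/m\le L^{-10}$.

The indices that violate the third condition have mass at most $\operatorname{tr}((I-\Pi)C(p^t))/\mu'^2$. By (16) and (24), this has expectation $\lesssim L^3\mu$. Since $L^3\mu\ge L^{-2}$, the three estimates give (25).

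Finally, the vector $E_t/b=w(p^t)-\sum_{u<t}a_{tu}\Sigma Y_u$ is the last value of a martingale that starts at $0$. Its increment at a step of stage $u<t$ is the centered version of

$$a_{tu}\Big(\sum_i\pi_ig_{ij}\psi_i-\Sigma\psi_j\Big).$$

By (19), (22), (24) and (25),

$$\mathbb E\|E_t\|_2^2\lesssim b^2\cdot Lm\cdot\frac{L^3\mu}{m^2}\lesssim bL^3\mu.\qquad\square$$

The last lemma of this section turns the process into a test vector. Let $e_1,\dots,e_n$ be the standard basis, and put $e_{n+i}:=-e_i$ and $e_0:=0$. Using the final weight $p^{T+1}$, define

$$x:=\sum_{u\le T}c_u\sum_{r\text{ in stage }u}e_{j_r},\qquad z:=b\,c_{T+1}\sum_ip_i^{T+1}e_i.$$

Let $S\subseteq\{1,\dots,n\}$ be the set of columns that were drawn, with either sign. Then $|S|\le K:=bT$.

**Lemma II.4.** *We have*

$$\Psi(x+z)=(I-D)\sum_{u\le T}c_uY_u+\sum_{t\le T+1}c_tE_t. \tag{26}$$

*Suppose also that $K\le k$. Let $W=\operatorname{diag}(\omega_1,\dots,\omega_n)$ be deterministic, with $0\le\omega_i\le1$ and $\frac1n\sum_i\omega_i\ge\epsilon/2$. Then $h:=W(x+z)$ satisfies*

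$$\mathbb E\Big[K^{1-1/q}\|h_S\|_q-\rho\|h_{S^c}\|_1\Big]\gtrsim b. \tag{27}$$

**Proof** By the definitions,

$$\Psi(x+z)=\sum_{u\le T}c_uY_u+\sum_{t\le T+1}c_t\,b\,w(p^t).$$

Inserting (23) and using the second condition in (10) gives (26).

Put $\omega_{n+i}:=\omega_i$, $\omega_0:=0$ and $\nu:=\frac{1-\epsilon}n\sum_{i\le n}\omega_i$. Every $p_i^t$ has mean $(1-\epsilon)/(2n)$. Hence $\mathbb E\,\omega_{j_r}=\nu$ for every step $r$, and

$$\mathbb E\|h_{S^c}\|_1\le\mathbb E\|Wz\|_1\le b\,\nu\,c_{T+1}.$$

Call a step *repeated* if it draws a column that is also drawn at another step, with either sign. Two given steps draw the same column with probability at most $2p_*$. So a given step is repeated with probability at most $2Kp_*\le2e^{-\epsilon L}$.

Let $d_u:=1$ if $q=1$, and $d_u:=\sqrt T\,c_u/\|c\|_2$ if $q=2$. Write $u(r)$ for the stage of step $r$. Hölder's inequality gives

$$K^{1-1/q}\|Wx\|_q\ge\sum_{r\text{ not repeated}}d_{u(r)}\,c_{u(r)}\,\omega_{j_r}.$$

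The right side has expectation at least

$$b(\nu-o(1))\sum_ud_uc_u=b(\nu-o(1))\,T^{1-1/q}\|c\|_q.$$

Also $h_S=Wx+(Wz)_S$, and

$$K^{1-1/q}\|(Wz)_S\|_q\le K\|z\|_\infty\le Kp_*\,b\,c_{T+1}=o(b).$$

So the left side of (27) is at least $b\nu\big(T^{1-1/q}\|c\|_q-\rho c_{T+1}\big)-o(b)$. The third condition in (10) completes the proof. □

## III. Proof of the Main Results

In case (B) the matrix need not be admissible. We first make it so by rescaling its columns and changing coordinates.

**Lemma III.1.** *Assume* (6) *and $k\le m\lesssim kL$. Suppose that $\|\Phi v\|_2\le\|v\|_2$ for all $k$-sparse $v$. Then there are a matrix $W$ as in Lemma* II.4 *and a positive definite matrix $H$ such that $\Psi:=H^{-1}\Phi W$ is $L^{-5}$-admissible, $H$ commutes with $\Sigma$, and*

$$\|H\|^2\lesssim L,\qquad\operatorname{tr}\big(H^2(I-D)^2\Sigma\big)\le1/L. \tag{28}$$

**Proof** Let $\phi_i$ be the columns of $\Phi$. For $\omega\in[0,1]^n$ put

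$$Q:=\frac1{mL}I+\frac1n\sum_i\omega_i^2\phi_i\phi_i^\top.$$

By Brouwer's fixed point theorem, we can choose $\omega$ so that

$$\omega_i^{-2}=\max\Big\{1,\ \frac{\phi_i^\top Q^{-1}\phi_i}{(1+\epsilon)m}\Big\}\qquad\text{for all }i.$$

Let $H:=\sqrt{(1+\epsilon)m}\;Q^{1/2}$. Then $\|\psi_i\|_2\le1$, with equality whenever $\omega_i<1$. Moreover,

$$\Sigma=\sigma D,\qquad D=I-\frac1{mL}Q^{-1},\qquad0\preceq D\preceq I.$$

Taking the trace gives $\frac1n\sum_i\|\psi_i\|_2^2\le1/(1+\epsilon)$. So at least a fraction $\epsilon/(1+\epsilon)\ge\epsilon/2$ of the $\omega_i$ are equal to $1$.

Since $\|H^{-1}\|^2\le L$, every set $V$ of at most $k$ indices satisfies

$$\sum_{i\in V}\langle\psi_i,\psi_j\rangle^2\le\sum_{i\in V}\langle\phi_i,H^{-1}\psi_j\rangle^2\le L.$$

If more than $L^{11}$ indices had $|\langle\psi_i,\psi_j\rangle|>L^{-5}$, then $\lceil L^{11}\rceil\le k$ of them would violate this bound. Thus (13) holds with $\mu=L^{-5}$.

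Averaging $\sum_{i\in V}\phi_i\phi_i^\top\preceq I$ over all sets $V$ of size $k$ gives $\frac1n\Phi\Phi^\top\preceq I/k$. Hence $\|H\|^2\le2/L+2m/k\lesssim L$. Finally,

$$\operatorname{tr}\big(H^2(I-D)^2\Sigma\big)\le(1+\epsilon)m\sigma\operatorname{tr}\big(Q(I-D)\big)\le1/L.\qquad\square$$

**Proof of Theorem I.1** Suppose that (9) fails. Then along a subsequence $m\le\kappa kL$, for some fixed $0<\kappa<\kappa_q(\rho)$. In both cases the kernel contains no nonzero $k$-sparse vector, so $m\ge k$. In case (B) we append zero rows so that $m=\lfloor\kappa kL\rfloor$. This changes neither $\delta_k$ nor (5).

Choose $\Gamma$ with $2/\kappa_q(\rho)<\Gamma<2/\kappa$, and fix the data of Lemma II.1. By (12),

$$K=bT=(1+o(1))\,\frac{\Gamma m}{2L}\cdot\frac{(1+\epsilon)^4}{(1-\epsilon)(1-2\epsilon)}.$$

Since $\Gamma\kappa/2<1$, we can fix $\epsilon$ so small that $K\le k$. In each case we show that the left side of (27) is at most $o(b)$, which contradicts Lemma II.4.

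*Case* (A). Write $P=U^\top U$, where $U\in\mathbb R^{m\times n}$ has orthonormal rows. Take

$$\Psi:=\sqrt{\frac n{(1+\epsilon)m}}\;U,\qquad W:=I.$$

Then $D=I$. By (7), $\Psi$ is $\mu$-admissible for some $\mu\ge L^{-5}$ with $\mu=o(L^{-4})$. Let $h$ and $S$ be as in Lemma II.4. Applying (4) to $h-Ph\in\ker\Phi$ gives

$$K^{1-1/q}\|h_S\|_q-\rho\|h_{S^c}\|_1\le2\sqrt n\,\|Ph\|_2=2\sqrt{(1+\epsilon)m}\,\|\Psi h\|_2.$$

By (26) and (23), the right side has expectation

$$\lesssim\sqrt{m\,bL^3\mu}\lesssim b\sqrt{L^4\mu}=o(b).$$

*Case* (B). Divide $\Phi$ by $\sqrt{1+\delta_k}$, which changes $\tau$ by a bounded factor. Take $W,H,\Psi$ from Lemma III.1, and let $h$ and $S$ be as in Lemma II.4. Then $\Phi h=H\Psi(x+z)$. By (28), (23) and $\mathbb E\,Y_uY_u^\top\preceq b\Sigma$,

$$\mathbb E\|H(I-D)Y_u\|_2^2\le\frac bL,\qquad\mathbb E\|HE_t\|_2^2\lesssim L\cdot bL^3\cdot L^{-5}=\frac bL.$$

So (26) gives $\mathbb E\|\Phi h\|_2\lesssim\sqrt{b/L}$. Since $m=\lfloor\kappa kL\rfloor$, we have $k\lesssim b$. By (5), the left side of (27) is at most

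$$\tau\sqrt k\;\mathbb E\|\Phi h\|_2\lesssim b/\sqrt L=o(b).\qquad\square$$

For Theorem I.2, let $\operatorname{vr}(\mathcal K)$ denote the radius of the Euclidean ball with the same volume as $\mathcal K\subset\mathbb R^m$. We use four standard facts.

1. For a fixed unit vector $v$ and Gaussian $\Phi$, the Chernoff bound gives
$$\Pr\big(\|\Phi v\|_2^2\le\lambda\big)\le e^{-mJ(\lambda)/2}\ \ (\lambda<1),\qquad\Pr\big(\|\Phi v\|_2^2\ge\lambda\big)\le e^{-mJ(\lambda)/2}\ \ (\lambda>1). \tag{29}$$
The same bounds hold for $\frac nm\|Pv\|_2^2$ [7, Lemma 2.2].
2. Among sets of a given volume, the centered ball has the largest standard Gaussian measure.
3. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák [19]).
4. A symmetric convex body $\mathcal K$ and its polar satisfy $\operatorname{vr}(\mathcal K)\operatorname{vr}(\mathcal K^\circ)\le1$ (Blaschke–Santaló, see [18]).

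**Proof of Theorem I.2** By (6), $mL^{-10}\gtrsim\max\{L^2,k^{2/11}\}$, which is much larger than $\ln n=L+\ln k$. Apply Fact 1 to the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, with $\lambda=1\pm L^{-5}$. With probability tending to one, (7) holds and all columns $\phi_i$ have length at most $1+1/L$.

For fixed $r>0$, the unit sphere of $\mathbb R^k$ has an $r$-net with at most $(1+2/r)^k$ points. Taking such a net on each support of size $k$ gives at most $e^{(1+o(1))kL}$ points in total. Use $r=1/2$ and (29) with a fixed $\lambda>1$ such that $J(\lambda)>2/\kappa$. With probability tending to one,

$$\|\Phi v\|_2\le M\|v\|_2\qquad\text{for all }k\text{-sparse }v,$$

where $M:=2\sqrt\lambda$. Hence $\delta_k=O(1)$.

It remains to prove (5). Since $\kappa>\kappa_2(\rho)$, there is $\zeta>0$ with

$$\sqrt{2/\kappa}\,/\rho+3\zeta=\sqrt{\lambda_*}.$$

Fix $S$ with $|S|=k$. Condition on the columns outside $S$, and assume that their lengths are at most $1+1/L$. With $B_2^m$ the unit ball, put

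$$\mathcal K_S:=\frac{\sqrt k}\rho\operatorname{conv}\{\pm\phi_i:i\notin S\}+\zeta B_2^m,$$

$$\mathcal U:=\Big\{u\in2\sqrt m\,B_2^m:\ |\langle\phi_i,u\rangle|\le\sqrt{2L}\,\|\phi_i\|_2\ \text{ for all }i\notin S\Big\}.$$

By Facts 3 and 1, the standard Gaussian measure of $\mathcal U$ is at least

$$(1-e^{-L})^n-e^{-m/2}\ge e^{-2k}-e^{-m/2}=e^{-o(m)}.$$

Facts 2 and 1 then give $\operatorname{vr}(\mathcal U)\ge(1-o(1))\sqrt m$. For $v\in\mathcal K_S$ and $u\in\mathcal U$ we have

$$\langle v,u\rangle\le\big(\sqrt{2/\kappa}\,/\rho+2\zeta+o(1)\big)\sqrt m.$$

So $\mathcal U$ lies in the corresponding multiple of $\mathcal K_S^\circ$, and Fact 4 gives $\operatorname{vr}(\mathcal K_S)\le\sqrt{\lambda_*}$ for large $L$.

If $x$ is a fixed unit vector supported on $S$, then $\Phi x$ is independent of $\mathcal K_S$. By Facts 2 and 1,

$$\Pr(\Phi x\in\mathcal K_S)\le e^{-mJ(\lambda_*)/2}\le e^{-kL\,\kappa/\kappa_2(\rho)}.$$

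Take a union bound over all $S$ and all points of the nets with $r=\zeta/(2M)$. With probability tending to one,

$$\|\Phi(x+z)\|_2\ge\zeta/2$$

for every $S$ of size $k$, every unit vector $x$ supported on $S$, and every $z$ supported on $S^c$ with $\|z\|_1\le\sqrt k/\rho$.

Consequently, every $h$ satisfies either $\sqrt k\|h_S\|_2\le\rho\|h_{S^c}\|_1$ or $\|h_S\|_2\le(2/\zeta)\|\Phi h\|_2$. This is (5) with $q=2$ and $\tau=2/\zeta$. Smaller sets $S$ are handled by enlarging them, and the case $q=1$ follows from $\|h_S\|_1\le\sqrt k\|h_S\|_2$. □

**Proof of Corollary I.3** Let $|S|\le k$, and take $x:=h_S$ and $y:=\Phi x$.

In case (i), let $h\in\ker\Phi$. Then $-h_{S^c}$ is feasible for (1), so $\|h_S\|_1\le\|h_{S^c}\|_1$.

In case (ii), let $h$ be arbitrary and put $\eta:=\|\Phi h\|_2$. Then $-h_{S^c}$ is feasible for (2), so

$$\|h_S\|_1\le\|\hat x\|_1+\|\hat x-x\|_1\le\|h_{S^c}\|_1+\tau\sqrt k\,\|\Phi h\|_2.$$

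In both cases Theorem I.1 applies with $q=\rho=1$. □

## IV. Conclusion

In the regime (6), we have bounded the gain that a better recovery condition or a better matrix can bring within two classes: incoherent matrices, and matrices with bounded RIC that give robust recovery. For the $l_2$ null space property there is no gain over Gaussian matrices at leading order, and the optimal constant is $\kappa_2(\rho)$. For the recovery of all $k$-sparse vectors, the optimal constant lies between $2/(\ln4-1)$ and $2e$.

Two questions remain open. The first is the exact constant for $q=1$. Our construction uses coefficients of unequal size, which costs nothing in the $l_2$ norm but loses a little in the $l_1$ norm. The second is whether (9) holds for all matrices. Our proof does not cover matrices whose columns have many inner products of order $1/L$, as very sparse matrices do. For these, (17) no longer keeps the second moments close to their initial values.
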